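\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\title{Chinese Restaurant Game with Equal Sharing: How Large the Advantage of Playing First Can Be}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents choose shared resources one after another, early agents find more room and late agents know more. The Chinese restaurant game of Wang, Chen, and Liu models this trade-off, and learning is usually seen as the force that compensates late customers. We ask by what factor the expected utility of a customer can exceed that of a later one in a subgame perfect equilibrium, when tables are shared equally and signals are public and conditionally i.i.d. With perfect signals the factor is at most $2$. With imperfect signals, we show that its supremum over all games with $N$ customers is $N-\sqrt N+O(N^{1/4})$. Learning can therefore amplify the advantage of playing first almost to the trivial limit $N$. The games that give the lower bound have a unique equilibrium, $O(N^2)$ tables, and finite state and signal sets that grow with $N$. For a fixed number of tables, the factor is at most polylogarithmic in $N$. The bound $2$ survives for two tables when ties are broken in favor of a fixed table, and it fails for three tables and four customers.
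\end{abstract}

\section{Introduction}
The time at which an agent decides matters in many networks. A secondary user picking a channel, a firm picking a cloud platform, and a diner picking a table all receive a share of a resource whose quality they do not fully know. By deciding early, an agent can occupy a good resource before it fills up. By deciding late, he can use what the others have found out.

The second effect is the subject of social learning \cite{banerjee,bhw}. The first comes from negative network externality, i.e., the loss an agent suffers when others make the same choice. Wang, Chen, and Liu \cite{crg1} combined the two in the Chinese restaurant game. There, $N$ customers choose in turn among $K$ tables of unknown sizes, and each reveals a signal about the sizes as he sits down. They showed that early customers are favored when signals are perfect. For imperfect signals they simulated a restaurant with two tables, each divided equally among its occupants, and found that the best position may be at the front, in the middle, or at the back of the queue.

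These findings concern which position is best. We ask how much better an early position can be. There is a simple reason to expect a small answer. A later customer has the same utility function and the same choices as an earlier one, and he has all of the earlier customer's information. He can imitate that customer by sitting at the same table. If imitation adds one person to the table, he receives at least half of what the earlier customer would have received. With perfect signals the factor $2$ is indeed correct, and one might expect learning only to help the imitator.

We show that this expectation is false, and we determine the worst case. Throughout, tables are shared equally and signals are public and conditionally i.i.d. Let $A(N)$ be the supremum of the ratio between the expected utilities of an earlier and a later customer. The supremum is over all games with $N$ customers, with any finite numbers of tables, states, and signals, and over all their subgame perfect equilibria. Our main result is
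\begin{equation}\label{eq_main}
N-\sqrt N-O(N^{1/4})\;\le\;A(N)\;\le\;N+2-\big\lceil\sqrt{N+2}\,\big\rceil .
\end{equation}
The lower bound compares customers $1$ and $2$ in a game with a unique equilibrium. In that game, a second person at the first customer's table can set off a chain of best responses that brings all but about $\sqrt N$ customers to the same table. Customer $2$ foresees this and stays away. The construction uses $O(N^2)$ tables. Some growth in the number of tables is necessary, since we also prove that for fixed $K$ the ratio is $O((\log N)^{K-1})$.

Section \ref{sec_rel} reviews earlier work, and Section \ref{sec_sys} gives the model. Section \ref{sec_two} treats two cases in which the ratio is at most $2$. We prove the general upper bounds in Section \ref{sec_upper} and the lower bound in Section \ref{sec_lower}. Section \ref{sec_ex} solves a small example with ratio above $2$, and Section \ref{sec_con} concludes.

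\section{Related Works}\label{sec_rel}
The closest work is \cite{crg1}, from which we take the model and the comparison between positions. Its companion \cite{crg2} compares positions numerically in spectrum access and other applications. The Indian buffet game \cite{ibg} extends the model to customers who request several resources. We are not aware of earlier worst-case results on the ratio between positions under imperfect signals.

With perfect signals, the game is a sequential congestion game. Milchtaich \cite{milchtaich} studied when backward induction in crowding games leads to an equilibrium of the simultaneous game. Groenland and Sch\"afer \cite[Theorems 7 and 11]{gs} considered symmetric congestion games without ties on extension-parallel networks, which include the choice of one table among $K$. They proved that subgame perfect outcomes are Nash equilibria and that earlier players do at least as well as later ones. Our bound for perfect signals is a benchmark in this line of work and is not claimed as new. Earlier-mover advantages are also known in sequential contests \cite{hinnosaar}.

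Paes Leme, Syrgkanis, and Tardos \cite{pst} introduced the sequential price of anarchy. Correa \emph{et al.} \cite{correa} showed that it is unbounded in symmetric routing games, using equilibria in which later players punish a deviation. Our construction shares the idea of deterrence by successors. Their games have overlapping routes and no uncertainty. Here each customer uses one table, every best response is strict, and the deterrence is produced by the arrival of information.

Learning under congestion has also been studied with private signals. In Eyster \emph{et al.} \cite{egkr}, the congestion cost depends on predecessors only, and the question is whether the state is eventually learned. Koessler, Noussair, and Ziegelmeyer \cite{knz} ask whether sequential parimutuel bettors follow their signals. Finally, we generate our signals with Shamir's secret sharing scheme \cite{shamir}. Secret sharing has been used before to build information structures, for example in \cite{hst}.

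\section{System Model}\label{sec_sys}
There are $K$ tables and $N\ge2$ customers. A state $\theta$ is drawn from a known prior on a finite set, and table $j$ has size $R_j(\theta)\ge0$. We assume that the sizes are not all zero almost surely. Given $\theta$, the signals $s_1,\dots,s_N$ are independent draws from a known distribution $f(s|\theta)$ on a finite set. Signals are \emph{perfect} if one signal determines $\theta$.

Customer $t$ observes $s_1,\dots,s_t$ and the earlier choices $x_1,\dots,x_{t-1}$, and then chooses a table $x_t$. Let $n_{t,j}$ be the number of customers at table $j$ before his choice, and let $n_j$ be the final number. As in the simulations of \cite{crg1}, his utility is $R_{x_t}(\theta)/n_{x_t}$.

\subsection{Equilibrium and Advantage}
A \emph{history} of customer $t$ consists of a signal sequence $s_1,\dots,s_t$ of positive probability and any choices $x_1,\dots,x_{t-1}$. Since signals are public, choices carry no further information on $\theta$, and beliefs follow from the signals by Bayes' rule.

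\begin{dfn}
An \emph{equilibrium} is a profile of possibly randomized strategies such that, at every history, each table chosen with positive probability maximizes the customer's conditional expected utility, given the strategies of the later customers.
\end{dfn}

This is subgame perfection. The recursive best response of \cite{crg1} is an equilibrium under any rule for breaking ties.

\begin{dfn}
Let $v_t=E[R_{x_t}(\theta)/n_{x_t}]$ be the expected utility of customer $t$ in an equilibrium. The \emph{advantage} of the equilibrium is $\max_{i<k}v_i/v_k$. Its supremum over all games with $N$ customers and all their equilibria is $A(N)$.
\end{dfn}

\subsection{What a Customer Can Guarantee}
Define
\[
\rho_{t,j}=E[R_j(\theta)\mid s_1,\dots,s_t],\qquad c_{t,j}=n_{t,j}+N-t+1 .
\]
If customer $t$ chooses table $j$, its final number of customers lies between $n_{t,j}+1$ and $c_{t,j}$. His conditional expected utility $u_t(j)$ from this choice therefore satisfies
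\begin{equation}\label{eq_safe}
\frac{\rho_{t,j}}{c_{t,j}}\le u_t(j)\le\frac{\rho_{t,j}}{n_{t,j}+1}.
\end{equation}
Since $c_{t,j}\le N$, averaging over the tables gives
\begin{equation}\label{eq_floor}
v_t\ge\frac{\bar R}{K}>0,\qquad\text{where }\bar R=\frac1N\,E\Big[\sum_{j}R_j(\theta)\Big].
\end{equation}
In particular, the advantage is well defined.

\section{Perfect Signals or Two Tables: When Imitation Works}\label{sec_two}
We begin with the setting solved in \cite{crg1} and the setting simulated there.

\begin{thm}\label{thm_two}
The advantage is at most $2$ in each of the following cases:
\begin{enumerate}
\item[(a)] signals are perfect, and the equilibrium is arbitrary;
\item[(b)] $K=2$, signals are arbitrary, and all ties are broken in favor of table $1$.
\end{enumerate}
In both cases the constant $2$ cannot be lowered.
\end{thm}
\begin{proof}
(a) Fix $\theta$. We may assume that some size is positive, since otherwise everyone receives zero. Give the $m$-th seat at table $j$ the value $R_j/m$. A customer's utility is the value of the last occupied seat at his table. We show by induction on $T$ that, from any history with $T$ customers left, these customers fill a set of $T$ most valuable free seats.

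Let $\mu$ be the $T$-th largest value of a free seat. If the current customer takes a seat of value below $\mu$, he receives less than $\mu$. He can instead take a seat of value at least $\mu$. By induction, this seat and those filled later then form a set of $T$ most valuable free seats, so he receives at least $\mu$. This proves the claim.

For any occupied tables $l$ and $j$ we obtain $R_l/n_l\ge R_j/(n_j+1)\ge R_j/(2n_j)$. Taking expectations proves (a).

(b) By backward induction, choices depend only on the signals and the current grouping. Fix all signals, and let $X_t(y)$ be the final number at table $1$ if $y$ of the first $t$ customers sit there. We claim that $X_t(y+1)-X_t(y)\in\{0,1\}$. This is clear for $t=N$. Suppose that it holds for $t$ and all signal sequences. When customer $t$ finds $y$ customers at table $1$, he joins them exactly when
\[
\Delta(y)=E\Big[\frac{R_1}{X_t(y+1)}-\frac{R_2}{N-X_t(y)}\;\Big|\;s_1,\dots,s_t\Big]\ge0 .
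\]
The function $\Delta$ is nonincreasing, so $y\mapsto y+\mathbf 1\{\Delta(y)\ge0\}$ has increments in $\{0,1\}$. Composing this map with $X_t$ gives $X_{t-1}$, which proves the claim.

Hence, if customer $k$ deviates to the table $j=x_i$ of an earlier customer $i$, the final number there grows by at most one. It follows that $v_k\ge E[R_j/(n_j+1)]\ge v_i/2$.

Finally, take two customers and two tables of known sizes $2-\delta$ and $1$, where $0<\delta<1$. Then $v_1=2-\delta$ and $v_2=1$.
\end{proof}

In both cases an imitator cannot be followed by a large crowd. Theorem \ref{thm_two} shows that the effect studied below cannot appear in two-table simulations with a fixed rule for ties.

\section{Imperfect Signal Model: What Limits the Advantage}\label{sec_upper}
We now allow arbitrary signals and arbitrary equilibria.

\subsection{Bound by the Number of Customers}
An imitator shares his table with at most $N-1$ others, so $A(N)\le N$. To improve this, we compare the choices of one customer in two plays of the game.

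\begin{thm}\label{thm_upper}
For every $N\ge2$, we have $A(N)\le N+2-\lceil\sqrt{N+2}\,\rceil$.
\end{thm}
\begin{proof}
Call the right-hand side $B$. Since $\sqrt{N+2}\le\min\{N,(N+2)/2\}$, we have $B\ge2$ and $B\ge N/2$.

Fix $i<k$. Consider two plays with the same state, the same signals, and the same choices before customer $k$. The first is the equilibrium play. In the second, customer $k$ chooses $j=x_i$ and the later customers use their equilibrium strategies. Mark the quantities of the second play with primes. Then
\[
v_i=E[R_j/n_j],\qquad v_k\ge E[R_j/n'_j].
\]
It suffices to show that $n'_j\le Bn_j$ on every outcome of positive probability with $R_j(\theta)>0$.

If $n_j\ge2$, then $n'_j\le N\le Bn_j$. So let $n_j=1$, and let $t$ be the last customer who chooses $j$ in the second play. If $t=k$, then $n'_j=2\le B$. Suppose that $t>k$, and put $D=N-n'_j$. Customer $t$ acts optimally in both plays, and the numbers $\rho_{t,l}$ are the same in both.

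In the second play, the $N-t$ customers after $t$ all avoid table $j$. Hence $N-t\le D$, and $c'_{t,l}\le D+1$ for every $l\ne j$. Also, $n'_{t,j}+1=N-D$. Since customer $t$ chooses $j$, (\ref{eq_safe}) gives
\begin{equation}\label{eq_second}
\frac{\rho_{t,j}}{N-D}\ge\frac{\rho_{t,l}}{D+1}\qquad\text{for all }l\ne j.
\end{equation}
In the first play, customer $i$ sits alone. So customer $t$ chooses some $l\ne j$, and $c_{t,j}=N-t+2\le D+2$. For this $l$, (\ref{eq_safe}) gives
\begin{equation}\label{eq_first}
\rho_{t,l}\ge\frac{\rho_{t,j}}{D+2}.
\end{equation}
We have $\rho_{t,j}>0$, because $R_j(\theta)>0$ on an outcome of positive probability. Combining (\ref{eq_second}) and (\ref{eq_first}) yields $N-D\le(D+1)(D+2)$, i.e., $(D+2)^2\ge N+2$. Therefore $n'_j=N-D\le B$.
\end{proof}

The proof indicates what an extremal game should look like. The last person to join the crowd has about $D$ successors. In one play they must be ready to follow him to table $j$, and in the other they must be ready to follow him to his alternative. Section \ref{sec_lower} arranges both.

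\subsection{Bound for Few Tables}
When $K$ is small, the positions are much closer to each other. The next bound holds for either order of the two customers.

\begin{thm}\label{thm_few}
In every equilibrium, any two customers $i$ and $k$ satisfy
\[
v_i\le16K^2\,\big(10K^2\log_2N\big)^{K-1}\,v_k .
\]
\end{thm}
\begin{proof}
Call a table \emph{heavy} at time $t$ if it holds more than $(N-t)/(2K)$ customers just after customer $t$ has chosen. A heavy table stays heavy, and at time $N$ the heavy tables are the occupied ones. Rank the occupied tables by the time at which they become heavy, with ties broken by table number, and let $l_r$ be the table of rank $r$. Put
\[
\alpha_r=E[R_{l_r}/n_{l_r}],\qquad Z_r=\alpha_1+\dots+\alpha_r,\qquad Z_0=0,
\]
where the quotient is read as zero if there is no table of rank $r$. Clearly $v_i\le Z_K$.

Let $H=\lfloor\log_2N\rfloor$. For $0\le e<H$, consider the $2^e$ customers $t$ with $2^e\le N-t<2^{e+1}$. One of them chooses a table that is heavy just after his choice, since otherwise each table would receive fewer than $2^e/K$ of them. Let $\sigma_e$ be the first such customer. Fix $r$, and let $G_e$ be the event that the table $x_{\sigma_e}$ has rank less than $r$.

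The event $G_e\cap\{\sigma_e=t\}$ is determined by $x_1,\dots,x_t$. Condition on these choices and on $s_1,\dots,s_t$, apply (\ref{eq_safe}) with the optimality of $x_t$, and sum over $t$. For each fixed table $l$, this gives
\begin{equation}\label{eq_charge}
E\Big[\mathbf 1_{G_e}\frac{R_l}{c_{\sigma_e,l}}\Big]\le E\Big[\mathbf 1_{G_e}\frac{R_{x_{\sigma_e}}}{n_{x_{\sigma_e}}}\Big]\le Z_{r-1}.
\end{equation}

Suppose that $l=l_r$ exists and becomes heavy at time $\tau$. Put $m=N-\tau+1$, so that $m\le2Kn_l$. Choose $e\ge0$ with $m\le2^e<2m$. If $e\ge H$, then $N<2^{e+1}<8Kn_l$. If $e<H$, then $\sigma_e<\tau$. In that case $G_e$ occurs, and $c_{\sigma_e,l}\le n_l+2^{e+1}\le9Kn_l$. In both cases,
\[
\frac{R_{l_r}}{n_{l_r}}\le\frac{8K}{N}\sum_{l}R_l+9K\sum_{e=0}^{H-1}\sum_l\mathbf 1_{G_e}\frac{R_l}{c_{\sigma_e,l}} .
\]
By (\ref{eq_charge}), $\alpha_r\le8K\bar R+9K^2HZ_{r-1}$. With $\Lambda=10K^2\log_2N$ we get $Z_r\le8K\bar R+\Lambda Z_{r-1}$, and hence $Z_K\le16K\bar R\,\Lambda^{K-1}$. The theorem now follows from (\ref{eq_floor}).
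\end{proof}

In particular, an advantage of $N^c$ for a fixed $c>0$ requires $K=\Omega(\log N/\log\log N)$ tables.

\section{Recursive Construction: How Learning Protects the First Customer}\label{sec_lower}
In this section we match the first two terms of Theorem \ref{thm_upper}. We first show that conditionally i.i.d.\ signals can release information on a prescribed schedule. We then study the recursion that governs the size of the crowd, define the restaurant, and derive the best responses.

\subsection{From Scheduled News to Independent Signals}
\begin{dfn}
A \emph{staged game} has a random vector $\xi=(\xi_1,\dots,\xi_N)$ with finite support and rational probabilities, and table sizes $R_j(\xi)\ge0$. Customer $t$ observes the \emph{news} $\xi_1,\dots,\xi_t$ and the earlier choices. Utilities and equilibria are defined as in Section \ref{sec_sys}.
\end{dfn}

\begin{lem}\label{lem_embed}
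For every staged game and every $\delta>0$, there is a Chinese restaurant game with the same $N$ and $K$ and a unique equilibrium, whose expected utilities are within $\delta$ of those of some pure equilibrium of the staged game.
\end{lem}
\begin{proof}
We first remove ties. Take a sequence of size arrays converging to $(R_j(\xi))$, each with positive entries that are linearly independent over the rationals. Under a pure continuation, the expected utility of table $j$ is a nonzero rational combination of the sizes of table $j$. So two tables never tie, and each perturbed game has a unique equilibrium, which is pure and strict at every history.

There are finitely many pure profiles, so one profile $\pi$ occurs infinitely often along the sequence. By continuity, $\pi$ is an equilibrium of the original staged game. Fix a perturbed game with equilibrium $\pi$ whose expected utilities are within $\delta/2$ of the original ones under $\pi$. Let $R_{\max}$ be its largest size. Let $\kappa>0$ be a lower bound, over all histories, on the utility gap between the best table and any other.

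Take a large prime $q$, and encode the values of each $\xi_t$ in the field $\mathbb F_q$. Given $\xi$, draw independent polynomials $p_1,\dots,p_N$ over $\mathbb F_q$, where $p_t$ is uniform subject to $\deg p_t<t$ and $p_t(0)=\xi_t$. The state is $\theta=(p_1,\dots,p_N)$, and the table sizes are the perturbed sizes at $\xi$. A signal is
\[
s=\big(y,p_1(y),\dots,p_N(y)\big),\qquad y\text{ uniform on }\mathbb F_q\setminus\{0\}.
\]
Each signal uses an independent point $y$, so the signals are i.i.d.\ given $\theta$.

Call a signal sequence \emph{clean} if its points are distinct. A clean sequence of length $t$ determines $p_1,\dots,p_t$ by interpolation, and hence $\xi_1,\dots,\xi_t$. For $r>t$, the values of $p_r$ at $t$ distinct nonzero points are uniform on $\mathbb F_q^t$, whatever $\xi$ is. The posterior of $\xi$ is therefore exactly its conditional distribution given $\xi_1,\dots,\xi_t$. The future points are independent of $\theta$ and of the past, and the sequence fails to remain clean with probability at most $N^2/(q-1)$.

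Suppose that the customers after $t$ follow $\pi$ at all histories with clean signals. Then, at such a history of customer $t$, the expected utility of each table differs from its value in the perturbed staged game by at most $R_{\max}N^2/(q-1)$. Choose $q$ so that this is less than $\min\{\kappa,\delta\}/2$. By backward induction, all customers follow $\pi$ at all histories with clean signals, and each $v_t$ changes by less than $\delta/2$.

All probabilities in the new game are rational. The linear independence of the sizes therefore excludes ties at every history, clean or not, and the equilibrium is unique.
\end{proof}

\subsection{Recursive Form of the Crowd}
Suppose that a table holds $n$ customers and $d$ customers are left. In our restaurant, once a crowd has started to form, the current customer will join it exactly when $n$ is below a threshold $a_d$. The last customer will not join, and the final number will be $\varphi_d(n)$. Put $\varphi_1(n)=n$ and $a_2=2$. For $d\ge2$ and integers $n\ge1$, define
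\begin{equation}\label{eq_rec}
\varphi_d(n)=\begin{cases}\varphi_{d-1}(n+1),&n<a_d,\\ \varphi_{d-1}(n),&n\ge a_d,\end{cases}
\qquad a_{d+1}=\varphi_d(1)\varphi_d(2)-1 .
\end{equation}
Write $F_d=\varphi_d(1)$. The first values are $a_3=3$, $a_4=5$, $F_1=1$, $F_2=F_3=2$, and $F_4=3$. For $d\ge3$, let
\begin{equation}\label{eq_gamma}
\gamma_d=\frac{F_{d-1}}{a_d+1/2},\qquad\text{so that}\qquad\frac1{\gamma_d}=\varphi_{d-1}(2)-\frac1{2F_{d-1}} .
\end{equation}

\begin{lem}\label{lem_rec}
The following statements hold.
\begin{enumerate}
\item[(a)] For $d\ge2$, we have $\varphi_{d-1}(n+1)\le a_d$ if and only if $n<a_d$.
\item[(b)] For all large $d$, we have $F_d\ge d-\sqrt d-3d^{1/4}$.
\item[(c)] For $d\ge3$, we have $1/\gamma_d\ge F_{d-1}-1/4$. Moreover, $\gamma_d=O(1/d)$ and $\prod_{d=3}^{N-1}(1+\gamma_d)=O(N)$.
\end{enumerate}
\end{lem}
\begin{proof}
The number $\varphi_d(n)$ is obtained from $n$ by applying the maps $y\mapsto y+\mathbf 1\{y<a_e\}$ for $e=d,d-1,\dots,2$. Each map is nondecreasing and never lowers its argument. Hence $\varphi_d(n)\ge n$, and $\varphi_d(n)$ is nondecreasing in both $n$ and $d$. So $a_d$ is nondecreasing too. No map with $e<d$ can then raise a number beyond $a_d$, which proves (a).

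Let $2\le m<d$. The first $d-m$ maps have thresholds at least $a_{m+1}\ge F_m^2-1$, so
\begin{equation}\label{eq_boot}
F_d\ge\min\{d-m+1,\;F_m^2-1\}.
\end{equation}
We use this three times. First, $F_d\ge d/2$ for all $d$. For $d\le6$ this follows from the listed values and monotonicity. For $d\ge7$, take $m=\lceil d/2\rceil$. Then $F_m\ge3$, so by induction $F_m^2-1\ge2F_m\ge m\ge d/2$, and also $d-m+1\ge d/2$.

Second, for $d\ge7$ take $m=\lceil2\sqrt d\,\rceil$. Then $F_m^2\ge d$, so $F_d\ge d-m+1\ge d-2\sqrt d$.

Third, for large $d$ take $m=\lceil\sqrt d+3d^{1/4}\rceil$. Then $F_m\ge m-2\sqrt m\ge\sqrt d$, so again $F_d\ge d-m+1$. This proves (b).

The first claim of (c) follows from (\ref{eq_gamma}) and $\varphi_{d-1}(2)\ge F_{d-1}\ge2$. Together with (b), it gives $\gamma_d\le1/d+O(d^{-3/2})$. Thus $\sum_{d<N}\gamma_d\le\ln N+O(1)$, which bounds the product.
\end{proof}

\subsection{The Restaurant}
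Fix $N\ge4$, and put
\[
P=\prod_{d=3}^{N-1}(1+\gamma_d),\qquad K=N+\lceil12NP\rceil .
\]
We define a staged game with a small parameter $\varepsilon>0$. The news announces tables one at a time. It also specifies a \emph{focus table} $j$, a \emph{scale} $\lambda>0$, and a \emph{watch list} $W$ consisting of the present and all former focus tables. None of these depends on the customers' choices.

\begin{enumerate}
\item The news of customer $1$ announces table $1$ and sets $j=1$, $\lambda=1$, and $W=\{1\}$.

\item Let $2\le t\le N-1$, and let $d=N-t+1$ be the number of customers left, including $t$. The news of customer $t$ ends by announcing an \emph{offer table} $j'$, uniform among the unannounced tables.

\item If $d\ge3$, the news of customer $t+1$ begins with a fair coin. On \emph{stay}, the focus is unchanged and the scale becomes $2\lambda$. On \emph{switch}, table $j'$ becomes the focus and joins $W$, and the scale becomes $2\gamma_d\lambda$.

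\item Let $j,j',\lambda,W$ be as seen by customer $N-1$. Put $m=|W|$ and $b=\frac12+\frac72\varepsilon-4m\varepsilon$. The news of customer $N$ announces a \emph{spare table} $z$, uniform among the unannounced tables, and reveals one of three equally likely endings:
\begin{itemize}
\item \emph{stay}: $R_j=3\lambda$ and $R_z=6\lambda$;
\item \emph{switch}: $R_{j'}=3b\lambda$ and $R_z=6\lambda$;
\item \emph{probe}: a table $w$, uniform in $W$, is revealed, with $R_w=15m\varepsilon\lambda$ and $R_{j'}=12m\varepsilon\lambda$.
\end{itemize}
All sizes not listed in the realized ending are zero.
\end{enumerate}

Put $\eta=9NP\varepsilon$. We take $\varepsilon$ so small that $(1+5\varepsilon)/3<b$ and $b+9m\varepsilon\le1$ for all $1\le m\le N$, and that $\eta$ is smaller than $1/N$ and than each of the numbers
\begin{equation}\label{eq_gaps}
\gamma_d-\frac1{\varphi_{d-1}(2)},\qquad\Big|\frac1{a_d+1/2}-\frac1{\varphi_{d-1}(n+1)}\Big|\qquad(3\le d<N,\ 1\le n\le N).
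\end{equation}
These numbers do not depend on $\varepsilon$. They are positive by (\ref{eq_gamma}) and because $\varphi_{d-1}$ takes integer values.

Condition on the news of a customer $t\le N-1$, with current scale $\lambda$. We record three facts.

(F1) \emph{The expected total size of all tables is at most $6P\lambda$, and probe endings contribute at most $\eta\lambda$ to it.} For $t=N-1$, these two quantities are $(5+b+9m\varepsilon)\lambda$ and $9m\varepsilon\lambda$. Each earlier coin multiplies the expected scale by its factor $1+\gamma_d$.

(F2) \emph{The event that all remaining coins and the ending are ``stay'' contributes exactly $\lambda$ to the expected size of the focus table. Every other contribution to it comes from probe endings.} Indeed, each stay coin halves the probability and doubles the scale, and a table that loses the focus never regains it.

(F3) \emph{Every best response is the focus table or, if $t\ge2$, the offer table.} By (F2), the focus table yields at least $\lambda/N$. Any announced table other than the focus and the offer has positive size only in probe endings, so it yields at most $\eta\lambda<\lambda/N$. There are at least $12NP$ unannounced tables, and by symmetry they have equal expected sizes. By (F1), each yields at most $\lambda/(2N)$.

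\subsection{Best Response of Customers}
Call a history of customer $t$, $2\le t\le N-1$, \emph{orderly} if every earlier customer chose a table that had been announced by his own turn, and every table in $W$ is occupied. At an orderly history the offer table is empty. An orderly history is \emph{calm} if every table in $W$ holds exactly one customer, and \emph{crowded} otherwise.

\begin{lem}\label{lem_br}
Fix a pure equilibrium of the staged game and an orderly history with $d\ge2$ customers left and $n$ customers at the focus table $j$.
\begin{enumerate}
\item[(a)] The current customer chooses $j$ if the history is crowded and $n<a_d$. Otherwise he chooses the offer table $j'$.
\item[(b)] If all remaining coins and the ending are ``stay'', the final number at $j$ is $1$ when the history is calm and $\varphi_d(n)$ when it is crowded.
\end{enumerate}
\end{lem}
\begin{proof}
We use induction on $d$. By (F3), it is enough to compare the expected utilities $u(j)$ and $u(j')$.

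Let $d=2$. After either choice the spare table is empty, and the last customer takes it in the stay and switch endings. A probe of a given $w\in W$ has probability $1/(3m)$. It contributes $5\varepsilon\lambda$ to the expected size of $w$ and $4\varepsilon\lambda$ to that of $j'$.

Suppose that the current customer chooses $j'$. In a probe of $w$, the last customer joins $w$ if it holds one customer, because $5/2>4/2$. He joins $j'$ if $w$ holds two or more, because $5/3<4/2$. So if $r$ tables of $W$ hold two or more customers, then
\[
u(j')=(b+4m\varepsilon-2r\varepsilon)\lambda=\big(\tfrac12+\tfrac72\varepsilon-2r\varepsilon\big)\lambda .
\]
Suppose instead that he chooses $j$. In a probe of $j$, the last customer takes the empty table $j'$, because $5/(n+2)<4$. Hence
\[
u(j)=\frac{(1+5\varepsilon)\lambda}{n+1}.
\]
If $n=1$, then $u(j)=(\frac12+\frac52\varepsilon)\lambda$. So $j'$ is strictly better when $r=0$, and $j$ is strictly better when $r\ge1$. If $n\ge2$, then $u(j)<b\lambda\le u(j')$. This proves (a), since $a_2=2$. It also proves (b), since $\varphi_2(n)=\max\{n,2\}$.

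Now let $d\ge3$. Suppose that the customer chooses $j$. If the next coin is stay, the next history is orderly and crowded, with $n+1$ customers at the focus. By the induction hypothesis, (F1), and (F2),
\begin{equation}\label{eq_uj}
0\le\frac{u(j)}{\lambda}-\frac1{\varphi_{d-1}(n+1)}\le\eta .
\end{equation}
The play after a switch coin need not be known here, since table $j$ then has positive size only in probe endings.

Suppose that he chooses $j'$. If the next coin is stay, table $j'$ has size zero. If it is switch, the next history is orderly, with one customer at the new focus $j'$ and with scale $2\gamma_d\lambda$. That history is calm exactly when the present one is. By the induction hypothesis, (F1), (F2), and the identity $\gamma_d/F_{d-1}=1/(a_d+1/2)$,
\begin{align}
&0\le\frac{u(j')}{\lambda}-\gamma_d\le\eta&&\text{at a calm history},\label{eq_calm}\\
&0\le\frac{u(j')}{\lambda}-\frac1{a_d+1/2}\le\eta&&\text{at a crowded history}.\label{eq_crowd}
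\end{align}
Recall that $\eta$ is smaller than all the numbers in (\ref{eq_gaps}). At a calm history $n=1$, so (\ref{eq_uj}) and (\ref{eq_calm}) show that $j'$ is strictly better. At a crowded history, (\ref{eq_uj}) and (\ref{eq_crowd}) show that $j$ is strictly better if $\varphi_{d-1}(n+1)\le a_d$ and strictly worse otherwise. By Lemma \ref{lem_rec}(a), this proves (a).

After this choice and a stay coin, a calm history remains calm. A crowded history remains crowded, with $n+\mathbf 1\{n<a_d\}$ customers at $j$. The induction hypothesis and (\ref{eq_rec}) give (b).
\end{proof}

With Lemma \ref{lem_br}, we can prove the main result.

\begin{thm}\label{thm_main}
For every $N\ge4$, there is a Chinese restaurant game with $N$ customers, $O(N^2)$ tables, and a unique equilibrium, in which
\[
\frac{v_1}{v_2}\ge N-\sqrt N-O(N^{1/4})\qquad\text{and}\qquad\frac{v_1}{v_t}=\Omega(N)\quad\text{for all }2\le t\le N/2 .
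\]
The implied constants are absolute. Consequently, $A(N)=N-\sqrt N+O(N^{1/4})$.
\end{thm}
\begin{proof}
By Lemma \ref{lem_rec}(c), the staged game has $K=O(N^2)$ tables. Consider any of its pure equilibria. By (F3), customer $1$ chooses table $1$, so the history of customer $2$ is calm. By Lemma \ref{lem_br}(a), customers $2,\dots,N-1$ all take their offer tables, and all their histories are calm. Lemma \ref{lem_br}(b) and (F2) give $v_1\ge1$.

For $2\le t\le N-2$ and $d=N-t+1$, we average (\ref{eq_calm}) over the scale and obtain
\[
v_t\le(\gamma_d+\eta)\prod_{e=d+1}^{N-1}(1+\gamma_e).
\]
If $t\le N/2$, all the $\gamma$'s in this formula are $O(1/N)$. Since $\eta<1/N$, we get $v_t=O(1/N)$.

For $t=2$ the product is empty, so $v_2\le\gamma_{N-1}+\eta$. By Lemma \ref{lem_rec}(c), $1/\gamma_{N-1}\ge F_{N-2}-1/4$. Take $\varepsilon$ small, and then apply Lemma \ref{lem_embed} with small $\delta$. We obtain a Chinese restaurant game with a unique equilibrium, in which $v_1/v_2\ge F_{N-2}-1$ and $v_1/v_t=\Omega(N)$ for $2\le t\le N/2$. Lemma \ref{lem_rec}(b) and Theorem \ref{thm_upper} complete the proof.
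\end{proof}

The proof shows how a small effect is amplified. A second customer at a watched table changes the last customer's choice in an ending of negligible value. This is enough to draw customer $N-1$ to a focus table with a single occupant. That response halves the value of the offer made to customer $N-2$, who is then willing to join a table with two occupants. Each step makes the offer to the preceding customer worse. In the end, a customer with $d$ successors avoids a table with one occupant at a calm history, but joins a table with up to about $d^2$ occupants at a crowded one.

\section{Numerical Example}\label{sec_ex}
Theorem \ref{thm_upper} gives $A(N)\le2$ for $N\le3$, and Theorem \ref{thm_two} gives the bound $2$ for two tables whenever the equilibrium is unique. Among games with a unique equilibrium, the following example is therefore the smallest possible in both parameters.

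\begin{thm}\label{thm_ex}
There is a Chinese restaurant game with three tables, four customers, and a unique equilibrium in which $v_1>2v_2$.
\end{thm}
\begin{proof}
Consider the staged game in which $(R_1,R_2,R_3)$ is equally likely to be
\[
(50,0,72),\qquad(62,60,0),\qquad\text{or}\qquad(5,0,4).
\]
The first three customers receive no news, and customer $4$ learns the sizes. Table \ref{tab_ex} lists his best responses, all of them strict, for each grouping of the first three customers in which table $1$ is occupied. It also lists the resulting expected utilities of those already seated. All utilities in this proof are multiplied by $3$.

\begin{table}[ht]
\centering
\caption{Best response of customer 4 and expected utilities (multiplied by 3)}\label{tab_ex}
\begin{tabular}{|c|c|c|c|c|}
\hline
Grouping & Choice in the three cases & Table 1 & Table 2 & Table 3\\
\hline
$(3,0,0)$ & $3,2,3$ & $39$ & -- & --\\
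$(2,1,0)$ & $3,2,3$ & $58.5$ & $30$ & --\\
$(2,0,1)$ & $3,2,3$ & $58.5$ & -- & $38$\\
$(1,2,0)$ & $3,1,3$ & $86$ & $30$ & --\\
$(1,1,1)$ & $3,1,1$ & $83.5$ & $60$ & $40$\\
$(1,0,2)$ & $1,2,1$ & $89.5$ & -- & $38$\\
\hline
\end{tabular}
\end{table}

Suppose that customer $1$ chooses table $1$.
\begin{itemize}
\item If customer $2$ chooses table $1$, customer $3$ compares $39,30,38$ and chooses table $1$. Customer $2$ receives $39$.
\item If he chooses table $2$, customer $3$ compares $58.5,30,40$ and chooses table $1$. Customer $2$ receives $30$.
\item If he chooses table $3$, customer $3$ compares $58.5,60,38$ and chooses table $2$. Customer $2$ receives $40$.
\end{itemize}
So customer $2$ chooses table $3$, and customer $1$ receives $83.5$. Tables $2$ and $3$ could give customer $1$ at most $60$ and $76$, so he does choose table $1$. Every equilibrium of the staged game thus has $v_1/v_2=83.5/40>2$. Lemma \ref{lem_embed} with small $\delta$ completes the proof.
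\end{proof}

The example contains one step of the chain in Section \ref{sec_lower}. Customer $3$ avoids table $1$ on the equilibrium path, where it has one occupant. If customer $2$ imitates customer $1$, the last customer would share either of the other tables with customer $3$, and so customer $3$ joins table $1$ as well.

\section{Conclusion}\label{sec_con}
We studied how far an earlier customer can outperform a later one in the Chinese restaurant game with equal sharing and public, conditionally i.i.d.\ signals. The factor is at most $2$ with perfect signals, and its worst case with imperfect signals is $N-\sqrt N+O(N^{1/4})$. Information that reaches the end of the queue can thus protect the first customer from imitation, even when the equilibrium is unique.

This is a worst-case result, and the construction uses many tables and large state and signal sets. For a fixed number $K\ge3$ of tables, we proved an upper bound of order $(\log N)^{K-1}$, and three tables already allow a factor above $2$. We have not determined whether the advantage for such $K$ is bounded independently of $N$.

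\begin{thebibliography}{99}
\bibitem{banerjee} A.~V. Banerjee, ``A simple model of herd behavior,'' \emph{Quarterly Journal of Economics}, vol.~107, pp.~797--817, 1992.

\bibitem{bhw} S.~Bikhchandani, D.~Hirshleifer, and I.~Welch, ``A theory of fads, fashion, custom, and cultural change as informational cascades,'' \emph{Journal of Political Economy}, vol.~100, pp.~992--1026, 1992.

\bibitem{crg1} C.-Y. Wang, Y.~Chen, and K.~J.~R. Liu, ``Chinese restaurant game - Part I: Theory of learning with negative network externality,'' arXiv:1112.2188, 2011.

\bibitem{crg2} C.-Y. Wang, Y.~Chen, and K.~J.~R. Liu, ``Chinese restaurant game - Part II: Applications to wireless networking, cloud computing, and online social networking,'' arXiv:1112.2187, 2011.

\bibitem{ibg} C.~Jiang, Y.~Chen, Y.~Gao, and K.~J.~R. Liu, ``Indian buffet game with negative network externality and non-Bayesian social learning,'' arXiv:1309.2922, 2013.

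\bibitem{milchtaich} I.~Milchtaich, ``Crowding games are sequentially solvable,'' \emph{International Journal of Game Theory}, vol.~27, pp.~501--509, 1998.

\bibitem{gs} C.~Groenland and G.~Sch\"afer, ``The curse of ties in congestion games with limited lookahead,'' arXiv:1804.07107, 2018.

\bibitem{hinnosaar} T.~Hinnosaar, ``Optimal sequential contests,'' arXiv:1802.04669, 2018.

\bibitem{pst} R.~Paes Leme, V.~Syrgkanis, and \'E.~Tardos, ``The curse of simultaneity,'' in \emph{Proc. Innovations in Theoretical Computer Science}, 2012.

\bibitem{correa} J.~Correa, J.~de Jong, B.~de Keijzer, and M.~Uetz, ``The curse of sequentiality in routing games,'' in \emph{Proc. Web and Internet Economics}, 2015.

\bibitem{egkr} E.~Eyster, A.~Galeotti, N.~Kartik, and M.~Rabin, ``Congested observational learning,'' \emph{Games and Economic Behavior}, vol.~87, pp.~519--538, 2014.

\bibitem{knz} F.~Koessler, C.~Noussair, and A.~Ziegelmeyer, ``Parimutuel betting under asymmetric information,'' \emph{Journal of Mathematical Economics}, vol.~44, pp.~733--744, 2008.

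\bibitem{shamir} A.~Shamir, ``How to share a secret,'' \emph{Communications of the ACM}, vol.~22, pp.~612--613, 1979.

\bibitem{hst} K.~He, F.~Sandomirskiy, and O.~Tamuz, ``Private private information,'' arXiv:2112.14356.
\end{thebibliography}

\end{document}
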